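\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{One-Pass Sub-Gaussian Covariance Estimation\\ in Nearly Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance estimators that achieve Gaussian confidence bounds on heavy-tailed data store either the whole sample or about $\log(1/\delta)$ matrices. Radial clipping stores one matrix, but its squared error contains the product of the effective rank $r$ and $\log(1/\delta)$ instead of their sum. We show that this conflict between memory and confidence is almost entirely avoidable. Under fourth-moment bounds, and for every fixed $\gamma>0$, we give a one-pass estimator with the sub-Gaussian operator-norm error $\sqrt{(r+\log(1/\delta))/n}$ that uses $\widetilde O(d^{2+\gamma})$ bits. If $\log(1/\delta)$ is allowed an extra factor $\log r$, the memory falls to the size of the answer, which is optimal up to logarithms. When $r\le d^{1-\gamma}$, the exact rate and the optimal memory are attained together. The estimator tests short random sketches of recent observations to decide which few observations must be kept. Its running time is exponential.
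\end{abstract}

\section{Introduction}

We ask how much memory is needed to estimate a covariance matrix from a heavy-tailed stream as accurately as from Gaussian data. We show that the memory needed to write down the estimate is nearly enough. The result concerns memory and statistical error, and we make no claim of polynomial running time.

For Gaussian data, the sample covariance is a running sum of $d^2$ numbers. With probability $1-\delta$, its relative operator-norm error is of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{r+\log(1/\delta)}{n}},\qquad r=\frac{\tr\Sigma}{\op{\Sigma}},
\end{equation}
whenever this quantity is at most one \cite{KL}. Robust estimators attain \eqref{eq:rate} with only four moments \cite{AZ,OR}. They limit the influence of the largest values of $\ip{X_t}{v}^2$ separately in every direction $v$. Any observation can turn out to be extreme in some direction, so these estimators keep the sample.

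A streaming estimator must decide what to do with an observation when it arrives. The usual choice is to shrink observations of large norm and add their outer products to a running sum. This gives error $\sqrt{r\log(d/\delta)/n}$ \cite{Minsker,WM}. The loss is real: a rule based on norms cannot notice that several observations of ordinary length share a direction.

Our starting point is an identity. Suppose the observations in a set $\cA$ are added to a running sum and forgotten, while those in a buffer $\cB$ are kept. For any level $\tau$ we can then compute the left side of
\begin{equation}\label{eq:identity}
\sum_{t\in\cA}\ip{X_t}{v}^2+\sum_{t\in\cB}\min\{\ip{X_t}{v}^2,\tau\}
=\sum_{t\in\cA\cup\cB}\min\{\ip{X_t}{v}^2,\tau\}+\sum_{t\in\cA}\big(\ip{X_t}{v}^2-\tau\big)_+ .
\end{equation}
The first sum on the right is an optimal batch statistic. The second, the directional tail energy of $\cA$, is the entire cost of forgetting. We make it small in all directions with a buffer of $\widetilde O(r)$ observations, selected online.

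\paragraph{Related work and memory gap.}
Tsai, Prasad, Balakrishnan and Ravikumar \cite{Tsai} asked for estimators that tolerate heavy tails, have high-probability guarantees, and stream in memory proportional to the size of the parameter. For the mean, they observed that the available sub-Gaussian algorithms store the data set or $\log(1/\delta)$ copies of the parameter. Das et al.\ \cite{Das} narrowed the resulting gap for means and convex risk minimization, in Euclidean geometry. We treat the operator-norm covariance case of this question, which to our knowledge was open.

The closest covariance result is the median-of-means estimator of Mendelson and Zhivotovskiy \cite{MZ}. Given its truncation level, it can be run in one pass by storing about $\log(1/\delta)$ block matrices, and it attains \eqref{eq:rate} with $r\log r$ in place of $r$. Cherapanamjeri et al.\ \cite{CHKRT} obtain intermediate rates in polynomial time under stronger moment assumptions, without a memory constraint. The streaming filters of \cite{DKPP} handle contamination with polynomially more samples. Work on streaming principal components \cite{PX,GKTY} and on memory lower bounds \cite{GHPS,WWD} concerns other targets.

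Several ingredients come from earlier work. He and Yan \cite{HY} measure the mass removed by radial clipping through the tail energy of the norm, and \eqref{eq:identity} is a directional, empirical form of that accounting. Lemma~\ref{lem:batch} is a known type of batch estimate, proved by the Gaussian smoothing of \cite{CG,AZ,OR}. Reducing large projections to the norms of small subsets follows \cite{ALPT}. Our test combines exponential weights \cite{LW}, experts indexed by perceptron updates \cite{Novikoff,BPS}, and random projection at a fixed margin \cite{AV}. Running sums are compressed by Frequent Directions \cite{GLPW}. The new step is to control tail energy, at confidence $1-e^{-r}$, from sketches that are individually far too short to support that confidence.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item We give a one-pass estimator with the rate \eqref{eq:rate} and $\widetilde O(d^{2+\gamma})$ bits, at every confidence level.
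\item We give a version whose memory is optimal up to logarithms, with an extra factor $\log r$ on $\log(1/\delta)$ only. The factor is unnecessary when $r\le d^{1-\gamma}$.
\item We show that no choice of clipping radius gives a comparable guarantee, even if it is made in hindsight.
\end{itemize}

\paragraph{Data model.}
The observations $X_1,\dots,X_n\in\R^d$ are independent with law $P$, and the target is $\Sigma=\E XX^\top$. For given $\sigma>0$ and $1\le r\le d$, the class $\cP(r,\sigma)$ consists of the laws with
\begin{equation}\label{eq:class}
\sup_{\|v\|=1}\E\ip{X}{v}^4\le\sigma^4,\qquad \E\|X\|^4\le\sigma^4r^2 .
\end{equation}
The usual condition $\E\ip Xv^4\le\kappa^4(v^\top\Sigma v)^2$ implies \eqref{eq:class} with $\sigma^2=\kappa^2\op\Sigma$ and $r$ the effective rank. Appendix~\ref{app:extension} treats an unknown mean and scale.

An $M$-bit one-pass estimator carries one of $2^M$ states between observations. The next state depends on the time, the current state, the new observation and fresh randomness. The output depends on the final state. Random bits that are reused count toward $M$.

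\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $v$ always denotes a unit vector in $\R^d$, and $\ell:=\lceil\log_2(8nd)\rceil$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. The notation $\widetilde O$ hides powers of $\ell$.

\section{Method and Main Results}

Section~\ref{sec:clip} reduces estimation to controlling tail energy. Section~\ref{sec:test} constructs the test that controls it. Section~\ref{sec:main} states the guarantee, and Section~\ref{sec:optimal} compares it with lower bounds.

The first two subsections describe a single run. There we take $\sigma=1$ and $1\le k\le r\le n$, where $e^{-k}$ is the order of the failure probability. We also assume that all coordinates are multiples of $2^{-\ell-1}$. Appendix~\ref{app:main} removes these restrictions.

\subsection{Directional clipping with a buffer}\label{sec:clip}

We first identify the batch statistic to be imitated. Set
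\[
\tau:=\sqrt{n/r},\qquad \bar X_t:=X_t\1\{\|X_t\|^2\le r\tau\}.
\]
The relations $n/\tau^2=r$ and $n/\tau=r\tau=\sqrt{nr}$ are used throughout.

\begin{lemma}[Uniform accuracy of directional clipping]\label{lem:batch}
With probability at least $1-4e^{-r}$,
\[
\sup_v\Big|\frac1n\sum_{t=1}^n\min\{\ip{\bar X_t}{v}^2,\tau\}-v^\top\Sigma v\Big|\lesssim\sqrt{r/n}.
\]
\end{lemma}

Let $\Lambda:=C_0\ell^6$, where $C_0$ is a large universal constant. Each observation is handled by the first rule that applies.
\begin{enumerate}[itemsep=1pt]
\item If $\|X_t\|^2>r\tau$, discard it.
\item If $\|X_t\|^2\le\tau$, put $t$ in $\cA$. Such an observation has no tail energy.
\item If $\|X_t\|^2>r\tau/\Lambda$, put $t$ in the buffer $\cB$.
\item Otherwise, let the test of Section~\ref{sec:test} choose between $\cA$ and $\cB$.
\end{enumerate}
Let $\widehat Q(v)$ be the left side of \eqref{eq:identity} divided by $n$. It exceeds the statistic in Lemma~\ref{lem:batch} by exactly
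\[
\cT(v):=\frac1n\sum_{t\in\cA}\big(\ip{X_t}{v}^2-\tau\big)_+ .
\]

\subsection{Sketched tail-energy test}\label{sec:test}

A rough count explains the design. Among vectors of norm about $R$, a common component of size $\sqrt\tau$ can be learned from about $D=R^2/\tau$ examples, and it survives a random projection to about $D$ dimensions. We can tolerate $r$ such examples in total, so the test may restart $r/D$ times. By \eqref{eq:class}, about $r^3/D^2$ observations at most have norm $R$. Between restarts we therefore hold $r^2/D$ sketches of length $D$, or $r^2$ numbers, whatever the value of $R$.

One projection fails with probability about $e^{-D}$, which can be much larger than $e^{-k}$. We therefore run independent tests on all dyadic time blocks. When a test fails, the tests on its two halves take its place.

\paragraph{Shells and blocks.}
Fix an integer $1\le H\le\ell$ and put $R_h^2:=(r\tau/\Lambda)\,r^{-(h-1)/H}$. For $h=1,\dots,H$, shell $h$ consists of the vectors with $\max\{\tau,R_{h+1}^2\}<\|x\|^2\le R_h^2$. The shells cover the vectors that reach rule 4, and each has its own test.

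Fix a nonempty shell, write $R=R_h$, and set
\[
D:=\lceil\Lambda R^2/\tau\rceil,\qquad\text{so that }\Lambda\le D\le2r.
\]
Let $n_0$ be the power of two in $[nD/r,\,2nD/r)$. Cover $\{1,\dots,n\}$ by consecutive \emph{roots} of length $n_0$. A \emph{block} is a root or an interval obtained from a root by repeated halving. There are at most $3r/D$ roots and $10n$ blocks, and each time lies in at most $\ell$ blocks.

Each block $I$ has an independent $D\times d$ matrix $\Phi_I$, with independent entries uniform on $\{\pm D^{-1/2}\}$. For $t\in I$, let $y_t:=\Phi_IX_t$ if $X_t$ is in the shell and $t\in\cA$, and let $y_t:=0$ otherwise. The block stores $\Phi_I$ and its nonzero sketches with their times. It erases them when it ends.

\paragraph{Scores.}
Put $a_j^2:=2^j\tau$. The \emph{levels} are the integers $j\ge0$ with $a_j\le2R$, and there are at most $\ell$ of them. An \emph{expert} for $(I,j)$ is a vector $\xi\in\{-1,0,1\}^I$ with at most $16R^2/a_j^2$ nonzero entries. At time $t$ it proposes the direction
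\[
z_t^\xi:=\sum_{s\in I,\ s<t}\xi_sy_s .
\]
It \emph{fires on} $y$ at time $t$ if $z_t^\xi\ne0$ and $|\ip{y}{z_t^\xi}|\ge a_j\|z_t^\xi\|/4$. Its weight starts at one and doubles after each time $s$ at which it fires on $y_s$.

If $X_t$ is in the shell, the score $p_t^{I,j}$ is the fraction of the current weight carried by experts that fire on $\Phi_IX_t$. Otherwise $p_t^{I,j}:=0$. Weights can be recomputed from the sketches, so they are not stored.

\paragraph{Alarms.}
Block $I$ raises an \emph{alarm} at time $t\in I$ if
\begin{equation}\label{eq:alarm}
p_t^{I,j}>2^{-j}\ell^{-2}\quad\text{for some level }j .
\end{equation}
We put $t$ in $\cB$ if it triggers one of the first $D$ alarms of some block, and in $\cA$ otherwise. The cap prevents a faulty projection from filling the buffer.

\begin{theorem}[Uniform tail-energy bound]\label{thm:tail}
With probability at least $1-Ce^{-k}$,
\[
\sup_v\cT(v)\lesssim\sqrt{\frac{r+Hk}{n}},
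\]
and the buffer and the tests never occupy more than $C\ell^{15}(dr+r^{2+2/H})$ bits.
\end{theorem}

\subsection{Main result}\label{sec:main}

It remains to turn $\widehat Q$ into a matrix and to store the running sum compactly. Define
\[
M_\star(\eps):=d\min\{d,\ r/\eps\}.
\]
Up to constants, this is the number of parameters in a matrix of rank $\min\{d,r/\eps\}$.

\begin{theorem}[One-pass covariance estimation]\label{thm:main}
Let $\delta\in(0,1)$, let $1\le H\le\ell$ be an integer, and suppose that
\[
\eps:=\sqrt{\frac{r+H\log(e/\delta)}{n}}\le1 .
\]
There is a one-pass estimator using at most $C\ell^{15}\big(M_\star(\eps)+r^{2+2/H}\big)$ bits such that, for every $P\in\cP(r,\sigma)$,
\[
\Pbb\big(\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le C\sigma^2\eps\big)\ge1-\delta .
\]
\end{theorem}

When $\eps>1$, the zero matrix already has error at most $\sigma^2\eps$. The useful choices of $H$ are as follows.

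\begin{corollary}[Sub-Gaussian error and output-sized memory]\label{cor:main}
Let $\gamma\in(0,1]$ and $\eps_0:=\sqrt{(r+\log(e/\delta))/n}\le1$. Each of the following is attainable in one pass with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Error $C\gamma^{-1/2}\sigma^2\eps_0$ with $\widetilde O(d^{2+\gamma})$ bits.
\item Error $C\sigma^2\sqrt{(r+\log(2r)\log(e/\delta))/n}$ with $\widetilde O(M_\star(\eps_0))$ bits.
\item If $r\le d^{1-\gamma}$, error $C\gamma^{-1/2}\sigma^2\eps_0$ with $\widetilde O(M_\star(\eps_0))$ bits.
\end{enumerate}
\end{corollary}

Algorithm~\ref{alg:run} describes a single run, which suffices when $\log(C/\delta)\le r$. For smaller $\delta$, Appendix~\ref{app:main} combines consecutive runs while storing only a constant number of compressed matrices.

\begin{algorithm}[ht]
\caption{One run of the buffered estimator ($\sigma=1$)}\label{alg:run}
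\small
\begin{algorithmic}[1]
\Require Stream length $n$, parameters $r$ and $H$, target accuracy $\eps$.
\State Start an empty buffer and a running sum of rank at most $\min\{d,\lceil r/\eps\rceil\}$ (Lemma~\ref{lem:sum}).
\For{$t=1,\dots,n$}
\State Draw $\Phi_I$ for each block that begins at $t$.
\State Route $X_t$ by rules 1--4, using the alarms \eqref{eq:alarm} in rule 4.
\State If $t\in\cA$, add $X_tX_t^\top$ to the sum and record any sketches. If $t\in\cB$, store $X_t$.
\State Erase blocks that end at $t$. If the memory bound of Theorem~\ref{thm:tail} would be exceeded, return $0$.
\EndFor
\State Form $\widehat Q$ from the buffer and the compressed sum.
\State Return a minimizer of $\sup_v|v^\top Av-\widehat Q(v)|$ over $A\succeq0$ with $\tr A\le r$.
\end{algorithmic}
\end{algorithm}

\subsection{Relation to optimal rates and memory}\label{sec:optimal}

A standard packing argument shows that the memory in parts (ii) and (iii) cannot be improved beyond logarithms.

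\begin{proposition}[Size of the answer]\label{prop:memory}
Let $d\ge2$ and $0<\eps\le c$. A one-pass estimator that has error at most $\sigma^2\eps$ with probability at least $1/2$ throughout $\cP(r,\sigma)$ uses at least $cM_\star(\eps)$ bits, whatever the sample size.
\end{proposition}

The product of rank and confidence in the bound for radial clipping is also necessary, up to a logarithm.

\begin{proposition}[Limit of radial clipping]\label{prop:radial}
Let $2\le r\le d$ and $s\ge1$ be integers, and let $n\ge8rs$. There is $P\in\cP(r,1)$ such that, with probability at least $e^{-Cs\log r}$,
\[
\inf_{b>0}\op{\frac1n\sum_{t:\,X_t\ne0}\min\Big\{1,\frac{b}{\|X_t\|^2}\Big\}X_tX_t^\top-\Sigma}\ge\frac18\sqrt{\frac{rs}{n}} .
\]
\end{proposition}

Table~\ref{tab:compare} compares the guarantees in the regime where they differ most.

\begin{table}[ht]
\centering\small
\caption{Guarantees for $\sigma=1$, $r=\log(1/\delta)=d$ and $n\ge d^2$. Memory is shown up to logarithms.}\label{tab:compare}
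\begin{tabular}{lcc}
\toprule
Estimator & Order of error & Memory\\
\midrule
Radial clipping \cite{Minsker,WM} & $d/\sqrt n$ & $d^2$\\
Median of block matrices \cite{MZ} & $\sqrt{d\log d/n}$ & $d^3$\\
Batch estimators \cite{AZ,OR} & $\sqrt{d/n}$ & $nd$\\
\midrule
Corollary~\ref{cor:main}(i), fixed $\gamma$ & $\sqrt{d/n}$ & $d^{2+\gamma}$\\
Corollary~\ref{cor:main}(ii) & $\sqrt{d\log d/n}$ & $d^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusion}

Gaussian confidence bounds for a heavy-tailed covariance matrix require little more memory than the estimate itself. One running sum and $\widetilde O(r)$ stored observations reproduce directional clipping, and short-lived sketches suffice to select those observations.

One gap remains. If $r=d^{1-o(1)}$ and $\log(1/\delta)\gg r/\log r$, we do not obtain the exact rate and $\widetilde O(d^2)$ memory together. We lose either a factor of at most $\sqrt{\log r}$ in error or an arbitrarily small power of $d$ in memory. The loss arises because the shells are tested separately.

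The estimator is also not practical. It enumerates exponentially many experts, and we have not optimized the logarithmic factors. We know of no published polynomial-time estimator that attains \eqref{eq:rate} at all confidence levels under \eqref{eq:class}, even with unlimited memory. Finally, Theorem~\ref{thm:main} takes $r$ and $\sigma$ as inputs. Appendix~\ref{app:extension} needs only a kurtosis bound, but its rate involves $d$ in place of $r$.

\appendix

\section{Proofs of the Concentration Ingredients}

We use two standard inequalities. First, if $Z_t\in[0,b]$ is adapted and has conditional mean at most $\mu$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:adapted}
\sum_{t=1}^nZ_t\le2n\mu+bx .
\end{equation}
This follows from $e^z\le1+2z$ on $[0,1]$ and Markov's inequality.

Second, let $|h(\theta,X)|\le1$, fix $\beta>0$, and let $\E_v$ denote expectation over $\theta\sim N(v,\beta^{-1}I_d)$. With probability at least $1-e^{-x}$, for all $v$,
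\begin{equation}\label{eq:pac}
\sum_{t=1}^n\E_vh(\theta,X_t)\le n\,\E_v\E\big[h(\theta,X)+h(\theta,X)^2\big]+\beta/2+x .
\end{equation}
Indeed, $e^h\le1+h+h^2$, so $\exp(\sum_th(\theta,X_t)-n\E[h+h^2])$ has mean at most one for each $\theta$. Integrate over $\theta\sim N(0,\beta^{-1}I_d)$ and apply Markov's inequality. The Donsker--Varadhan inequality, with relative entropy $\beta/2$, then gives \eqref{eq:pac}. We also use that $|\ip x\theta|\ge|\ip xv|$ with probability at least $1/2$ under $\E_v$, by symmetry.

\subsection{Proof of Lemma~\ref{lem:batch}}

\begin{proof}
Take $\beta=r$ and $f(z):=\min\{z^2,\tau\}$. Write $z=\ip{\bar X}{v}$ and $s^2=\|\bar X\|^2/r$. Then $s^2\le\tau$, $\E s^4\le1$, and $\ip{\bar X}{\theta}$ is distributed as $z+sg$ with $g$ standard normal. Hence
\[
\E_v\E\ip{\bar X}{\theta}^4=\E[z^4+6z^2s^2+3s^4]\le10 .
\]
Put $F(\bar X,v):=\E_gf(z+sg)-s^2$. Apply \eqref{eq:pac} to $h=\pm(f(\ip{\bar X}{\theta})-s^2)/\tau$, for which $\E_v\E h^2\le11/\tau^2$. With probability at least $1-2e^{-r}$,
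\begin{equation}\label{eq:smooth}
\sup_v\Big|\sum_tF(\bar X_t,v)-n\E F(\bar X,v)\Big|\lesssim r\tau .
\end{equation}

Next we remove the smoothing. We claim that
\begin{equation}\label{eq:unsmooth}
|F(\bar X,v)-f(z)|\le48s^4/\tau+2\tau\1\{|z|>\sqrt\tau/2\}.
\end{equation}
The left side is always at most $2\tau$. If $|z|\le\sqrt\tau/2$, it equals $\E_g((z+sg)^2-\tau)_+$. The integrand then vanishes unless $|sg|>\sqrt\tau/2$, in which case it is at most $4s^2g^2\le16s^4g^4/\tau$. This proves the claim.

The right side of \eqref{eq:unsmooth} has mean $O(1/\tau)$. By \eqref{eq:adapted}, $\sum_ts_t^4/\tau\le3r\tau$ with probability at least $1-e^{-r}$. Applying \eqref{eq:pac} to $h=\1\{|\ip{\bar X}{\theta}|>\sqrt\tau/2\}$ shows, with the same probability, that for every $v$ only $O(r)$ indices have $|\ip{\bar X_t}{v}|>\sqrt\tau/2$. Thus \eqref{eq:smooth} also holds with $f(z)$ in place of $F$. Finally,
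\[
0\le v^\top\Sigma v-\E f(z)\le\Pbb(\|X\|^2>r\tau)^{1/2}+\E z^4/\tau\le2/\tau .
\]
Since $r\tau/n=1/\tau=\sqrt{r/n}$, the lemma follows.
\end{proof}

\subsection{Reduction to Small Sets}

The next lemma shows that only $O(k)$ observations can create excessive tail energy in any one direction.

\begin{lemma}[Small sets control the tail energy]\label{lem:small}
With probability at least $1-e^{-k}$, for all $v$ and all $\cA_0\subseteq\{t:\|X_t\|\le R_1\}$,
\[
\sum_{t\in\cA_0}\big(\ip{X_t}{v}^2-\tau\big)_+\le Cr\tau+\max_{S\subseteq\cA_0,\ |S|\le\lceil2k\rceil}\Big\|\sum_{t\in S}X_tX_t^\top\Big\|_{\mathrm{op}} .
\]
\end{lemma}

\begin{proof}
For each $j\ge0$ with $a_j\le R_1$, apply \eqref{eq:pac} with
\[
h=\1\{\|X\|\le R_1,\ |\ip X\theta|\ge a_j\},\qquad\beta=8\ell R_1^2/a_j^2,\qquad x=k+\log\ell .
\]
Splitting $\ip X\theta=\ip Xv+\ip{X}{\theta-v}$ gives $\E_v\E h\le16/a_j^4+2e^{-\ell}$. There are at most $\ell$ values of $j$. Hence, with probability at least $1-e^{-k}$, for all these $j$ and all $v$,
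\[
\#\{t:\|X_t\|\le R_1,\ |\ip{X_t}{v}|\ge a_j\}\le C\big(n/a_j^4+\ell R_1^2/a_j^2\big)+2k .
\]
Let $S$ index the $\lceil2k\rceil$ largest values of $|\ip{X_t}{v}|$ in $\cA_0$, or all of $\cA_0$ if it is smaller. On $\cA_0\setminus S$ the same counts hold without the term $2k$. Since $(z^2-\tau)_+\le\sum_{j\ge0}a_j^2\1\{|z|\ge a_j\}$, these indices contribute at most $C(n/\tau+\ell^2R_1^2)\lesssim r\tau$. The contribution of $S$ is at most the displayed operator norm.
\end{proof}

\section{Auxiliary Results and Proofs}

This section analyzes the test. We first give a deterministic bound for one block, then control the projections, and finally combine the blocks.

\subsection{A Deterministic Bound for One Block}

\begin{lemma}[Scores bound directional counts]\label{lem:experts}
Suppose that $\|y_t\|\le2R$ throughout a block $I$. For every level $j$ and every unit $u\in\R^D$,
\[
\#\{t\in I:|\ip{y_t}{u}|\ge a_j\}\le\frac{48\ell R^2}{a_j^2}+2\sum_{t\in I\cap\cA}p_t^{I,j}.
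\]
\end{lemma}

\begin{proof}
Write $a=a_j$ and $m=16R^2/a^2$. Build $\xi$ in time order. If $|\ip{y_t}{u}|\ge a$ and the direction $z_t^\xi$ does not fire on $y_t$, set $\xi_t=\operatorname{sign}\ip{y_t}{u}$ and call $t$ an update. Otherwise set $\xi_t=0$.

After $i$ updates, the current direction $z$ satisfies $\ip zu\ge ia$. At an update, $|\ip{y_t}{z}|\le a\|z\|/4$. So if $\|z\|\le b$ and $b\ge8R^2/a$, then
\[
\|z+\xi_ty_t\|^2\le b^2+ab/2+4R^2\le(b+a/2)^2 .
\]
By induction, $ia\le\|z\|\le8R^2/a+ia/2$, and therefore $i\le m$. Thus $\xi$ is an expert, and it fires at all but at most $m$ of the times being counted.

There are at most $(2|I|+1)^m\le2^{2\ell m}$ experts, since $|I|\le4n$. Their total weight is multiplied by $1+p_t^{I,j}$ when $t\in\cA$ and is unchanged otherwise. Comparing the weight of $\xi$ with the total shows that $\xi$ fires on at most $2\ell m+2\sum_{t\in I\cap\cA}p_t^{I,j}$ of the $y_t$. Adding $m$ proves the bound.
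\end{proof}

\subsection{Control of the Projections}

Call a block $I$ \emph{regular} if, for all unit $u\in\R^D$ and all $a\ge\sqrt\tau$,
\begin{equation}\label{eq:regular}
\Pbb_X\big(X\text{ is in the shell and }|\ip{\Phi_IX}{u}|\ge a/4\big)\le(88/a)^4 .
\end{equation}
Regularity depends on $\Phi_I$ and $P$, but not on the sample.

\begin{lemma}[Fourth-moment tails survive projection]\label{lem:regular}
Each block is regular with probability at least $1-e^{-D}$.
\end{lemma}

\begin{proof}
Let $X'$ equal $X$ on the shell and $0$ elsewhere, and define
\[
G(\Phi,u):=\Big(\E_X\big(|\ip{\Phi X'}{u}|-\sqrt\tau/8\big)_+^4\Big)^{1/4}.
\]
This function is convex in $\Phi$ and convex in $u$. Fix $u$ with $\|u\|\le2$. For $\|x\|\le R$, the Rademacher sum $\ip{\Phi x}{u}$ is sub-Gaussian with variance proxy $4R^2/D\le4\tau/\Lambda$. Its absolute value exceeds $\sqrt\tau/8$ with probability at most $2e^{-\Lambda/512}$. By Cauchy--Schwarz,
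\[
\E_\Phi G(\Phi,u)^4\le C\tau^2e^{-\Lambda/1024}\le1,
\]
because $\tau^2\le n$ and $C_0$ is large.

By \eqref{eq:class}, $|G(\Phi,u)-G(\Phi',u)|\le\|(\Phi-\Phi')^\top u\|$. Thus $G$ is $2D^{-1/2}$-Lipschitz in the signs. A convex $L$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(8L^2)}$ \cite[Theorem 6.10]{BLM}. Therefore $\Pbb(G(\Phi,u)>11)\le e^{-3D}$.

Take a $1/2$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^D$. The convex hull of $2\mathcal N$ contains the unit ball. A union bound and convexity give $G(\Phi,u)\le11$ for all unit $u$, with probability at least $1-e^{-D}$. Since $a/4-\sqrt\tau/8\ge a/8$, Markov's inequality yields \eqref{eq:regular}.
\end{proof}

We also use the Johnson--Lindenstrauss bound for sign matrices \cite{Achlioptas}: for fixed $x$,
\begin{equation}\label{eq:jl}
\Pbb\big(\|x\|/2\le\|\Phi_Ix\|\le2\|x\|\big)\ge1-2e^{-cD}.
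\end{equation}
Suppose that each block has an associated event of probability at most $4ne^{-cD}$, and that these events are independent. At least $s$ of them occur with probability at most $(40n^2e^{-cD})^s\le e^{-cDs/2}$, since $D\ge\Lambda$. Consequently, for every $x>0$,
\begin{equation}\label{eq:few}
\Pbb(\text{more than }Cx/D\text{ of the events occur})\le e^{-x}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tail}}

\begin{proof}
An observation reaches the buffer through rule 3 with probability at most $\Lambda^2/\tau^2$. By \eqref{eq:adapted}, at most $3\Lambda^2r$ observations do so, with probability at least $1-e^{-r}$. If $r\le\Lambda$, all shells are empty and $\cT=0$, so the theorem follows.

Assume $r>\Lambda$. In Steps 1--4 we fix a nonempty shell. Each probabilistic statement in these steps holds with probability at least $1-Ce^{-2r}$. Since $H\le\ell\le r$, they hold for all shells with probability at least $1-Ce^{-r}$.

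\emph{Step 1: alarms.}
By Lemma~\ref{lem:regular} and \eqref{eq:few}, there are $O(r/D)$ irregular blocks. Condition on all projections. The weights and directions used at time $t$ are determined by earlier observations. Hence, for a regular block,
\begin{equation}\label{eq:meanscore}
\E\big[p_t^{I,j}\mid X_1,\dots,X_{t-1}\big]\lesssim a_j^{-4}=4^{-j}r/n .
\end{equation}
By Markov's inequality, its conditional probability of an alarm is $O(\ell^2r/n)$. At most $\ell$ blocks contain $t$, so \eqref{eq:adapted} shows that regular blocks raise $O(\ell^3r)$ alarms in total.

Call a block \emph{exhausted} if it raises more than $D$ alarms. The number of blocks that are irregular or exhausted is $O(\ell^3r/D)$. Each irregular block sends at most $D$ observations to the buffer, so the shell sends $O(\ell^3r)$ in total.

\emph{Step 2: distortion.}
For $S\subseteq\{1,\dots,n\}$, write $W(S):=\sum_{t\in S}X_tX_t^\top$. Say that $I$ \emph{distorts} $S$ if $\|\Phi_IX_t\|>2\|X_t\|$ for some observation in $I$, or if
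\[
\op{\Phi_IW(S\cap I)\Phi_I^\top}<\tfrac14\op{W(S\cap I)}.
\]
Condition on the sample and fix $S$. Write $W(S\cap I)=VV^\top$, and let $w$ be a top right singular vector of $V$. Applying \eqref{eq:jl} to $Vw$ and to each $X_t$ shows that $I$ distorts $S$ with probability at most $4ne^{-cD}$. These events are independent across blocks.

There are at most $(n+1)^{\lceil2k\rceil}=e^{O(r\ell)}$ sets with $|S|\le\lceil2k\rceil$. By \eqref{eq:few} and a union bound, each of them is distorted by only $O(r\ell/D)$ blocks. This holds for all such sets simultaneously, so it applies to sets that depend on the decisions of the algorithm.

Call a block \emph{good for $S$} if it is regular, is not exhausted, and does not distort $S$. Starting from the roots, halve each block until it is good or is a singleton. Each halving uses up one block that is not good and adds one piece. We obtain a partition of time into at most
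\[
N_0:=C\ell^3r/D
\]
pieces.

\emph{Step 3: scores along a partition.}
Choose $j_0\ge0$ so that $T:=a_{j_0}^2$ lies in $[\sqrt{Hn/k},\,2\sqrt{Hn/k})$. This is possible because $k\le r$. Condition again on the projections, and fix a family of at most $N_0$ disjoint regular blocks. If $t$ lies in a block $I$ of the family, set
\[
Z_t:=\sum_{\text{levels }j\ge j_0}a_j^2\,p_t^{I,j}\,\1\{p_t^{I,j}\le2^{-j}\ell^{-2}\}.
\]
Otherwise set $Z_t:=0$. Then $Z_t\le\tau/\ell$, and its conditional mean is $O(1/T)$ by \eqref{eq:meanscore}. The number of families is at most $(10n+1)^{N_0}=e^{O(r)}$, because $D\ge\Lambda$. By \eqref{eq:adapted} and a union bound, every such family satisfies
\begin{equation}\label{eq:scores}
\sum_tZ_t\lesssim n/T+r\tau/\ell .
\end{equation}

\emph{Step 4: small sets within a shell.}
Let $S\subseteq\cA$ index at most $\lceil2k\rceil$ observations of the shell, and take the partition from Step 2. A singleton piece contributes at most $R^2$ to $\op{W(S)}$.

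Consider a good piece $I$. Its sketches have norm at most $2R$, and for some unit $u$,
\[
\op{W(S\cap I)}\le4\sum_{t\in S\cap I}\ip{y_t}{u}^2 .
\]
For $|z|\le2R$ we have $z^2\le T+\sum_{\text{levels }j\ge j_0}a_j^2\1\{|z|\ge a_j\}$. Since $I$ is not exhausted, it raises no alarm at any time in $I\cap\cA$. At those times the indicators in $Z_t$ all equal one. Lemma~\ref{lem:experts} therefore gives
\[
\op{W(S\cap I)}\lesssim|S\cap I|\,T+\ell^2R^2+\sum_{t\in I}Z_t ,
\]
where $Z_t$ is defined from the family of good pieces. Sum over the pieces. By \eqref{eq:scores} and the bound $N_0\ell^2R^2\lesssim\ell^5r\tau/\Lambda\le r\tau/\ell$,
\begin{equation}\label{eq:shell}
\op{W(S)}\lesssim|S|\,T+n/T+r\tau/\ell .
\end{equation}

\emph{Step 5: all shells.}
Let $\cA_0$ be the part of $\cA$ that came through rule 4. Split any $S\subseteq\cA_0$ with $|S|\le\lceil2k\rceil$ by shell and add the bounds \eqref{eq:shell}. Since $H\le\ell$,
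\[
\op{W(S)}\lesssim kT+Hn/T+r\tau\lesssim\sqrt{nHk}+\sqrt{nr}.
\]
The rest of $\cA$ has no tail energy. Lemma~\ref{lem:small} now gives the bound on $\cT$.

\emph{Step 6: memory.}
An observation lies in the shell of outer radius $R$ with probability at most $r^{2+2/H}/R^4$, and $R^2\ge\tau D/(2\Lambda)$. A root therefore contains at most $8\Lambda^2r^{2+2/H}/D$ observations of this shell in expectation. Apply \eqref{eq:adapted} with $x=r+\log(n\ell)$, and note that $x\lesssim r\lesssim r^2/D$. With probability at least $1-e^{-r}$, every root of every shell contains $O(\Lambda^2r^{2+2/H}/D)$ such observations.

After rescaling, a sketch consists of $D$ integers of $O(\ell)$ bits. At most $H\ell$ blocks are active at once. Their sketches, times and alarm counters take $O(\ell^3\Lambda^2r^{2+2/H})$ bits, and their sign matrices take $O(\ell^2dr)$ bits. The buffer holds $O(\Lambda^2r)$ observations of $O(d\ell)$ bits each. Since $\Lambda=C_0\ell^6$, the total is as stated.
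\end{proof}

\section{Proofs of the Remaining Main-Text Results}\label{app:main}

We first record Frequent Directions \cite{GLPW} in finite precision.

\begin{lemma}[Compressed running sum]\label{lem:sum}
Let $1\le q\le d$. Given a stream of at most $n$ matrices $B_i\succeq0$, each of trace at most $n$, one can maintain their sum in $O(dq\ell)$ bits with operator-norm error at most $1/n+\1\{q<d\}\,q^{-1}\sum_i\tr B_i$.
\end{lemma}

\begin{proof}
Replace the current matrix $A$ by the positive part of $A+B_i-\lambda I_d$, where $\lambda$ is the $(q+1)$st largest eigenvalue of $A+B_i$, or zero if $q=d$. The shrinkage costs at most $\lambda$ in operator norm and lowers the trace by at least $q\lambda$. Store the result as $VV^\top$ with $V\in\R^{d\times q}$. Entries of $O(\ell)$ bits suffice to make the rounding error at most $1/(2n^2)$ in nuclear norm. The values of $\lambda$ then sum to at most $q^{-1}(\sum_i\tr B_i+1/(2n))$, which proves the bound.
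\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Rescale so that $\sigma=1$. Then $\op\Sigma\le1$ and $\tr\Sigma\le r$. Rounding each coordinate toward zero to a multiple of $2^{-\ell}$ moves $X$ by at most $1/(8n)$ and moves $\Sigma$ by at most $1/n$. Half of the rounded vector has a law in $\cP(r,1)$. We may therefore assume that coordinates are multiples of $2^{-\ell-1}$.

At the cost of constant factors, we may also increase $r$ so that it exceeds any given universal constant. If then $n<r$, return zero.

\emph{One run.}
Run Algorithm~\ref{alg:run} on $n'$ observations, where $r\le n'\le n$, keeping the values of $\ell$ and $\eps$. The preceding proofs still apply, since they used only $\ell\ge\log_2(8n'd)$. By \eqref{eq:adapted}, $\sum_t\|\bar X_t\|^2\le3n'r$ with probability at least $1-e^{-r}$. Lemma~\ref{lem:sum} then shows that compression changes $\widehat Q$ by $O(\eps)$.

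The matrix $\Sigma$ is feasible in the last line of the algorithm. The error of the output is therefore at most $2\sup_v|\widehat Q(v)-v^\top\Sigma v|$. By \eqref{eq:identity}, Lemma~\ref{lem:batch} and Theorem~\ref{thm:tail}, there is a constant $C_1\ge e$ such that
\begin{equation}\label{eq:run}
\Pbb\Big(\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}>C\sqrt{(r+Hk)/n'}+C\eps\Big)\le C_1e^{-k},\qquad1\le k\le r .
\end{equation}
The memory is within the claimed bound because $dr\lesssim M_\star(\eps)$. Put $k:=\log(C_1/\delta)$. If $k\le r$, one run with $n'=n$ proves the theorem.

\emph{Higher confidence.}
Suppose that $k>r$, and take $r\ge\max\{28,2\log C_1\}$. For $i\ge1$, define
\[
K_i:=\lceil40(k+i)/r\rceil,\qquad n_i:=\lfloor2^{-i}n/K_i\rfloor,\qquad\rho_i:=C_22^i\sqrt{Hk/n}.
\]
If $\rho_1>1$, return zero. Otherwise let $i_0$ be the largest index with $\rho_{i_0}\le1$, and perform stages $i=i_0,\dots,1$ in that order. Stage $i$ makes $K_i$ consecutive runs, each on $n_i$ fresh observations. The stages use at most $n$ observations in total.

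We have $K_i\le41\cdot2^ik/r$. For $C_2$ large, it follows that $n_i\ge r$ and $\rho_i\ge2\eps$. By \eqref{eq:run} with confidence exponent $r$, each run of stage $i$ has error at most $\rho_i$, except with probability $e^{-r/2}$. The runs are independent, so more than a tenth of them fail with probability at most
\[
2^{K_i}e^{-rK_i/20}\le e^{-rK_i/40}\le e^{-k-i}.
\]
With probability at least $1-\delta$, this happens in no stage.

We maintain a center $\Theta$ with $\op{\Theta-\Sigma}\le8\rho_i$ at the start of stage $i$. Initially $\Theta=0$ suffices, since $\rho_{i_0}>1/2$. Accept a run if its output is within $9\rho_i$ of $\Theta$, and add the accepted outputs using Lemma~\ref{lem:sum} with $q=\min\{d,\lceil r/\eps\rceil\}$. Their average is the next center. If no run is accepted, leave the center unchanged.

Every successful run is accepted, and every accepted run has error at most $17\rho_i$. The exact average therefore has error at most $2.7\rho_i$. Each output has trace at most $r$, so compression adds at most $2\eps\le\rho_i$. The new center has error at most $4\rho_i$, as the next stage requires. The last center has error at most $4\rho_1\lesssim\eps$. At any time we store one run, one center and one running sum.
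\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
For (i) and (iii), take $H=\min\{\lceil2/\gamma\rceil,\ell\}$. Then $r^{2/H}\le4r^\gamma$ and $\eps\lesssim\gamma^{-1/2}\eps_0$. Under the assumption of (iii), $r^{2+\gamma}\le dr\le M_\star(\eps_0)$. For (ii), take $H=\lceil\log_2(2r)\rceil$, so that $r^{2+2/H}\le4r^2\le4M_\star(\eps_0)$. In each case $M_\star(\eps)\le M_\star(\eps_0)$, and we return zero if $\eps>1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:memory}}

\begin{proof}
Take $\sigma=1$. By the entropy bound for Grassmannians \cite{Szarek}, there is $c_1>0$ such that, for $1\le q\le d/2$, some $2^{qd}$ orthogonal projections of rank $q$ are pairwise $c_1$-separated in operator norm. Let $\lambda=3\eps/c_1$, which is at most $1/2$ when $c$ is small, and let $q=\min\{\lfloor d/2\rfloor,\lfloor r/(2\lambda)\rfloor\}$. For each of these projections $\Pi$, the law $N(0,\lambda\Pi)$ lies in $\cP(r,1)$.

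An output is $\eps$-accurate for at most one of these laws. The sum of their success probabilities is therefore at most the number $2^M$ of final states. Hence $M\ge qd-1\ge cM_\star(\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radial}}

\begin{proof}
Put $\alpha=rs/n$, $\pi=\alpha/r^2$ and $R^4=r^2/(4\alpha)$. With probability $\alpha$, let $X$ be uniform on the sphere of radius $R$ in the first $r$ coordinates. With probability $\pi$, let $X=\pm Re_1$ with a random sign. Otherwise let $X=0$. Then $\E\ip Xv^4\le3\alpha R^4/r^2+\pi R^4=1$ and $\E\|X\|^4\le r^2$. With $\lambda:=sR^2/n=\sqrt\alpha/2$, we have $\Sigma_{11}\le2\lambda$ and $\Sigma_{22}=\lambda$.

Exactly $16s$ observations equal $\pm Re_1$ with probability at least
\[
\big(n\pi/(16s)\big)^{16s}(1-\pi)^n\ge(16r)^{-16s}e^{-2s/r}.
\]
On this event the matrix $A=n^{-1}\sum_tX_tX_t^\top$ has $A_{11}\ge16\lambda$. The conditional mean of $A_{22}$ is at most $\lambda/(1-\pi)\le2\lambda$, so $A_{22}\le4\lambda$ with conditional probability at least $1/2$.

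All nonzero observations have the same norm, so every clipped estimator equals $wA$ for some $w\in[0,1]$. If $w\ge3/16$, its first diagonal entry has error at least $\lambda$. Otherwise its second diagonal entry has error at least $\lambda/4=\sqrt\alpha/8$.
\end{proof}

\section{Extension to an Unknown Mean and Scale}\label{app:extension}

A short pilot sample removes the need to know $\sigma$ and $r$, and it gives a relative-error guarantee.

\begin{corollary}[Affine-invariant bound]
Let $X$ have unknown mean $\mu$ and unknown invertible covariance $\Sigma$. Suppose that $\E\ip{X-\mu}{v}^4\le\kappa^4(v^\top\Sigma v)^2$ for all $v$, with $\kappa$ known. Let $\log(e/\delta)\le d$, $n\ge C\kappa^4d$ and $1\le H\le\ell$. There is a one-pass estimator that stores $O(\kappa^4d^2)$ real numbers and $\widetilde O(d^{2+2/H})$ bits and satisfies, with probability at least $1-\delta$,
\[
\op{\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_d}\lesssim\kappa^2\sqrt{\frac{d+H\log(e/\delta)}{n}} .
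\]
\end{corollary}

\begin{proof}
The differences $Z_i=(X_{2i}-X_{2i-1})/\sqrt2$ are centered and have covariance $\Sigma$. They satisfy the moment condition with $2\kappa^4$ in place of $\kappa^4$. Store $Cd$ groups of $b=\lceil64\kappa^4\rceil$ differences. For $w\in\R^d$, let $m(w)$ be the median of the group averages of $\ip{Z_i}{w}^2$.

If $w^\top\Sigma w=1$, a group average falls outside $[1/2,3/2]$ with probability at most $1/8$, by Chebyshev's inequality. These events are defined by two quadratic inequalities in the $d$ parameters $w$, so they form a class of VC dimension $O(d)$ \cite{GJ}. By the VC inequality, with probability at least $1-e^{-d}\ge1-\delta/2$, fewer than half of the groups fall outside this interval, for every such $w$. By homogeneity,
\[
\tfrac12w^\top\Sigma w\le m(w)\le\tfrac32w^\top\Sigma w\qquad\text{for all }w\in\R^d .
\]

Choose any $A\succ0$ with $\frac23m(w)\le w^\top Aw\le2m(w)$ for all $w$, and return zero if there is none. On the event above, $\Sigma$ is such a matrix, and every such matrix satisfies $\Sigma/3\preceq A\preceq3\Sigma$. Conditional on the pilot, the remaining vectors $A^{-1/2}Z_i$ have a law in $\cP(d,\sigma)$ with $\sigma^2=3\sqrt2\,\kappa^2$. Apply Theorem~\ref{thm:main} to them with confidence parameter $\delta/2$, using the zero matrix if $\eps>1$. Multiply the result by $A^{1/2}$ on both sides. The bound follows from $\op{\Sigma^{-1/2}A^{1/2}}^2\le3$.
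\end{proof}

\end{document}
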